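# Plan Offline, Update Rarely: Optimal Batch Complexity for Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how rarely a learner can update its policy in an episodic linear Markov decision process (MDP) without giving up optimal regret. With $d$ features, $A$ actions, horizon $H$ and $K$ episodes, regret of order $\sqrt K$ is known to require $\Omega(H/\log_dK+\log\log K)$ batches, whereas existing guarantees grow at least as $\log K$. We close this gap with SPARE (Simulated Planning And Reweighted Estimation). It runs in polynomial time, uses $O(H/\log_dK+\log\log K)$ batches on a grid fixed in advance, and with high probability has regret
$$\widetilde O\Big(\sqrt{d\min\{d,\log A\}H^3K}+\mathrm{poly}(d,H)\,K^{9/20}\Big).$$
The leading term attains the minimax rate of fully adaptive learners. No reachability or eigenvalue assumption is needed. Each batch deploys a regularized mixture design planned from old data. An $\ell_1$ reweighting of ridge regression lets those data estimate feature moments with relative error, even for rare events.

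## 1 Introduction

Linear MDPs (Jin et al., 2020) are a basic model of reinforcement learning with large state spaces. Their minimax regret over $K$ episodes is $\widetilde\Theta(d\sqrt{H^3K})$ (Zhou et al., 2021; He et al., 2023). The algorithms that attain it monitor incoming data and decide on the fly when to change their policy.

Consider a tutoring service that teaches thousands of students in parallel. Every new teaching policy needs approval, and results arrive only when a cohort finishes. Such a service has many episodes but few chances to adapt. It must divide its episodes into *batches* and commit to one policy per batch.

For tabular MDPs, Zhang et al. (2022) obtained optimal regret with $O(H+\log\log K)$ batches and showed that $\Omega(H/\log_AK+\log\log K)$ are necessary. For linear MDPs, Qiao and Wang (2023) showed that regret $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$ requires $\Omega(H/\log_dK+\log\log K)$ batches. Known algorithms instead make $O(dH\log K)$ updates at data-dependent times (Gao et al., 2021; Wang et al., 2021). The survey of Yin et al. (2025, Section 7.2) records this exponential gap as unresolved. We therefore ask:

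> *Can a polynomial-time learner attain minimax regret in linear MDPs with only as many batches as the lower bound demands?*

We show that it can. Put $q=\min\{A,2d\}$. SPARE uses
$$O\big(H/\log_qK+\log\log K\big)$$
batches, and the leading term of its regret is $\widetilde O(\sqrt{d\min\{d,\log A\}H^3K})$. The batch count matches both lower bounds above, so it also removes the logarithmic gap that remained in the tabular case.

Our starting point is PRISMA (Dragazis et al., 2026), a method for evaluating many fixed policies in a linear bandit. It estimates their feature moments without rewards, chooses a regularized mixture design, and fits one ridge regression for all of them. Its key observation is that the design needs only constant *multiplicative* accuracy on *regularized* second moments. Planning can therefore be coarse, and it needs no eigenvalue bound. We use this observation to plan long batches from much shorter ones.

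The difficulty is that moments in an MDP depend on unknown transitions and must be predicted from old data. Standard guarantees for $n$ episodes have additive error $n^{-1/2}$, so they do not resolve rarer events. We reweight the regression so that the resolution improves to order $1/n$. A single dataset of size $o(K)$ can then plan all of the final $\log\log K$ batches. Appendix A outlines the method, and Appendix B discusses earlier work and the origin of each ingredient.

## 2 Problem Formulation

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. Plain norms are Euclidean or operator norms, and $\preceq$ is the semidefinite order. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides logarithms of $d,H,K,1/\delta$.

The state space $\mathcal S$ is measurable and the action set $\mathcal A$ has $A\ge2$ elements. Episodes start at a fixed state $s_1$. At step $h\in[H]$, the pair $(s_h,a_h)$ produces a fresh draw of a reward $R_h\in[0,1]$ with mean $r_h(s_h,a_h)$ and a state $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. We write $P_hV$ and $\operatorname{Var}_hV$ for the conditional mean and variance of $V(s_{h+1})$.

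**Assumption 1 (Linear MDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that $r_h=\phi^\top\theta_h$ and $P_h(\cdot\mid s,a)=\phi(s,a)^\top\nu_h(\cdot)$. The vectors $\theta_h$ and the vectors of signed measures $\nu_h$ are unknown. Moreover, $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int V\,d\nu_h\|\le\sqrt d$ whenever $|V|\le1$.

This is the usual normalization. We assume nothing about which feature directions can be reached.

Let $Q^\star,V^\star$ be the optimal value functions, and let $\pi^\star$ be a deterministic policy greedy for $Q^\star$. Set $\operatorname{gap}(\pi)=V_1^\star(s_1)-\mathbb E_\pi\sum_hr_h$. The learner partitions the $K\ge4$ episodes into consecutive batches in advance. In each batch it deploys one policy, possibly a mixture, chosen from earlier batches. Its regret is the sum over episodes of the gap of the deployed policy.

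A *menu* $\mathcal M$ assigns a nonempty set $\mathcal M_h(s)\subseteq\mathcal A$ to every step and state. It is *sound* if $\pi_h^\star(s)\in\mathcal M_h(s)$ always. The class $\Pi(\mathcal M)$ contains all policies, including randomized and history-dependent ones, that use only menu actions.

Given a confidence level $\delta\in(0,1)$, we use the parameters
$$\iota=10\log\frac{2dHK}\delta,\quad T=\lceil2dH\iota\rceil,\quad\eta=\frac1{100dHT},\quad\kappa=\frac1{3600d^2H^4T\iota},\quad\lambda=\frac1{K^2},$$
together with $q=\min\{A,2d\}$ and $d_A=\min\{d,1+\log A\}$. An integer $k\ge1$ with $q^{k-1}\le K^{1/40}$ specifies how many layers one batch explores. Sections 3–5 assume
$$K^{1/5}\ge H/\kappa.\tag{1}$$
The main theorem also covers smaller $K$.

## 3 Planning Phase

Every batch is planned by the same procedure. It operates on trajectories that are stopped when they leave a known region.

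Fix a depth $\ell\le H$ and sets $\mathcal K_1,\dots,\mathcal K_{\ell-1}\subseteq\mathcal S\times\mathcal A$. For functions $g=(g_h)_{h\le\ell}$, define
$$\chi_h=\prod_{j<h}\mathbf 1\{(s_j,a_j)\in\mathcal K_j\},\qquad\langle\pi,g\rangle=\mathbb E_\pi\sum_{h\le\ell}\chi_h\,g_h(s_h,a_h).$$
The procedure receives:

- a policy class $\Pi$;
- known vectors $z_h(s,a)\in\mathbb R^D$ of norm at most one, where $D\le dH$;
- an exponent $p\in\{1,2\}$ and a threshold $\tau\in[1/K,1]$;
- a penalty $c\ge0$ and a policy $\pi_0\in\Pi$ with $\langle\pi_0,c\rangle=0$.

We regard a function of $z$ as a function of $(h,s,a)$. The procedure accesses the MDP through two kinds of queries. An *evaluation query* with error $e$ returns $\langle\pi,g\rangle$ to within $e$. An *optimization query* with error $e$ returns a number $\hat x$ and a policy $\hat\pi\in\Pi$ such that
$$\sup_{\pi\in\Pi}\langle\pi,g-c\rangle-e\le\hat x\le\langle\hat\pi,g-c\rangle+e.\tag{2}$$

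**Procedure Design.** Set $\Lambda_1=\lambda I$. For $t=1,\dots,T$:

1. Let $f_t(z)=\min\{1,\|z\|_{\Lambda_t^{-1}}^p\}$ and $\omega_t(z)=f_t(z)/\|z\|_{\Lambda_t^{-1}}^2$, with $\omega_t(0)=0$.
2. Obtain $(\hat x_t,\pi_t)$ from an optimization query for $f_t$. If $\hat x_t\le2\tau$, set $(\Lambda,f)=(\Lambda_t,f_t)$ and stop.
3. Let $M_t=\langle\pi_t,\omega_t(z)\Lambda_t^{-1/2}zz^\top\Lambda_t^{-1/2}\rangle$. For the $D^2$ unit vectors $v=e_i$ and $v=(e_i\pm e_j)/\sqrt2$, $i<j$, estimate $v^\top M_tv$ by an evaluation query. The queried function lies between $0$ and $f_t$. Recover a symmetric matrix by polarization, and let $\widehat M_t$ be its positive part.
4. Set $\alpha_t=1/\operatorname{tr}\widehat M_t$ and $\Lambda_{t+1}=\Lambda_t+\alpha_t\Lambda_t^{1/2}\widehat M_t\Lambda_t^{1/2}$.

The output mixture $\mu$ draws a *label* before each episode. The label is $t$ with probability $\alpha_t\tau/T$ for each completed iteration $t$, and is $0$ otherwise. An episode with label $t$ follows $\pi_t$ and carries the weight function $\omega=\omega_t$, where $\omega_0=0$.

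**Lemma 1.** Let $x_t=\sup_{\pi\in\Pi}\langle\pi,f_t-c\rangle$. Suppose that every query in iteration $t$ has error at most $\eta(x_t+\tau)$. Then Design stops, $\mu$ is well defined, and:

(a) $\langle\pi,f\rangle\le3\tau+\langle\pi,c\rangle$ for all $\pi\in\Pi$, and $\langle\mu,c\rangle\le2\tau$.

(b) $\omega(z)\max\{\|z\|_{\Lambda^{-1}},\|z\|^2_{\Lambda^{-1}}\}\le1$ for all $z$. If $p=2$, then also $\omega\le1$.

(c) $\Lambda\preceq2\big(\lambda I+\frac T\tau\,\mathbb E_\mu\sum_{h\le\ell}\omega(z_h)z_hz_h^\top\big)$.

The proof is in Appendix C.1. To pass from planned moments to observed ones, we use a weighted form of the regularized concentration lemma of Dragazis et al. (2026).

**Lemma 2.** Let $(\omega_i,z_i)$, $i\in[n]$, be i.i.d. in $[0,\infty)\times\mathbb R^d$. For $\rho>0$, put $m=n/\rho$ and $G=\lambda I+\rho\,\mathbb E[\omega zz^\top]$. Suppose that $\omega\|z\|_{G^{-1}}^2\le2$ almost surely and $m\ge20\iota$. With probability at least $1-2de^{-\iota}$,
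$$\lambda I+\frac1m\sum_i\omega_iz_iz_i^\top\succeq G/2.$$

The proof is in Appendix C.2.

## 4 Exploration Phase

We now collect data that can answer the queries. Fix a menu $\mathcal M$ and a resolution $\tau\in[K^{-7/10},K^{-2/5}]$, and set
$$\rho=12T^2q^{k-1}/\tau,\qquad n=\lceil64\iota\rho^2\tau/\kappa^2\rceil,\qquad m=n/\rho.$$
An exploration batch consists of $\lceil1/\kappa\rceil$ *folds* of $n$ episodes each. A fold stays unread until it is needed, and is then used for a single regression or a single empirical mean.

Layers are certified in increasing order. A *certificate* for layer $h$ consists of a matrix $\Lambda^h\succ0$, a policy $\mu^h\in\Pi(\mathcal M)$ from which a batch was collected, and a nonnegative weight function $\omega$ selected by a random label. With
$$u_h=\min\{1,\|\phi\|_{(\Lambda^h)^{-1}}\},\qquad\mathcal K_h=\{u_h<1\},\qquad\phi_h=\phi(s_h,a_h),$$
it must satisfy:

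- **(C1)** $\mathbb E_\pi[\chi_hu_h]\le3\tau$ for all $\pi\in\Pi(\mathcal M)$.
- **(C2)** $\omega(\phi)\max\{\|\phi\|_{(\Lambda^h)^{-1}},\|\phi\|_{(\Lambda^h)^{-1}}^2\}\le1$.
- **(C3)** $\Lambda^h\preceq2(\lambda I+\rho\,\mathbb E_{\mu^h}[\omega(\phi_h)\phi_h\phi_h^\top])$.

Since $u_j=1$ outside $\mathcal K_j$, certificates for the layers before $h$ give
$$\mathbb P_\pi(\chi_h=0)\le3H\tau\qquad\text{for all }\pi\in\Pi(\mathcal M).\tag{3}$$

A *target with bound $b\ge1$* is a variable $y=\gamma R_h+V(s_{h+1})$, where $\gamma\in\{0,1\}$, $V\ge0$ and $\gamma+\sup V\le b$. On an unread fold, we compute
$$B=\lambda I+\frac1m\sum_i\omega_i\phi_i\phi_i^\top,\qquad\hat w=B^{-1}\frac1m\sum_i\omega_i\phi_iy_i,$$
where $i$ ranges over its layer-$h$ observations. Let $\widehat P_h[y]$ be $\phi^\top\hat w$ clipped to $[0,b]$.

**Lemma 3.** Suppose layer $h$ is certified and $y$ is fixed before the fold is read. Put $v=\mathbb E_{\mu^h}y$. With probability at least $1-4de^{-\iota}$, for all $(s,a)\in\mathcal K_h$,
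$$\big|\widehat P_h[y](s,a)-\mathbb E[y\mid s,a]\big|\le\kappa b\,u_h(s,a)\sqrt{1+v/(b\tau)}.$$

The proof is in Appendix D.1. The error shrinks with the *mean* of the target. This comes from the first-power bound in (C2), which limits the influence of every observation.

We call a fold *good* if the concentration inequality for which it is used holds. Lemmas 4–7 are stated on the event that all folds read so far are good.

Suppose now that layers $1,\dots,\ell-1$ are certified. Let $0\le g\le1$, and let $c\ge0$ vanish at some menu action of every step and state. We answer an optimization query by the backward recursion
$$\widetilde Q_h=g_h-c_h+\mathbf 1_{\mathcal K_h}\widehat P_h[\widetilde V_{h+1}],\qquad\widetilde V_h(s)=\max_{a\in\mathcal M_h(s)}\widetilde Q_h(s,a).\tag{4}$$
The regression uses $b=\ell-h$ and is omitted at $h=\ell$. We return $\widetilde V_1(s_1)$ and the greedy policy. To evaluate a deterministic Markov policy in $\Pi(\mathcal M)$, we set $c=0$ and use its action in place of the maximum.

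**Lemma 4.** Let $X=\sup_{\pi\in\Pi(\mathcal M)}\langle\pi,g\rangle$. Recursion (4) answers either kind of query with error at most $\frac\eta3\sqrt{\tau(X+\tau)}$.

The proof is in Appendix D.2. This accuracy suffices to run Design at the *same* resolution $\tau$, so the resolution does not deteriorate from layer to layer.

To certify several layers at once, we define a local exploration rule $\xi_h(\cdot\mid s)$. If $A\le2d$, it is uniform on $\mathcal M_h(s)$. Otherwise, it is uniform on a 2-approximate barycentric spanner of the menu's features. This is a set of at most $d$ menu actions whose features express every menu feature with coefficients in $[-2,2]$. It can be computed in polynomial time (Awerbuch and Kleinberg, 2008).

One batch proceeds as follows.

1. Run Design on $\Pi(\mathcal M)$ at depth $\ell$, with $z_j=\phi\mathbf 1\{j=\ell\}$, $p=1$, $c=0$ and threshold $\tau$. Answer its queries by (4). Call its matrix $\Lambda^\ell$.
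2. Collect a batch from the policy $\mu$ that follows the designed mixture through step $\ell$ and follows $\xi$ afterwards.
3. For each $h\le H$ with $\ell<h<\ell+k$, run Design on the singleton class $\{\mu\}$ at depth $h$, without stopping trajectories. Use $z_j=\phi\mathbf 1\{j=h\}$, $p=1$, $c=0$ and threshold $\tau'=T/\rho$. Answer its queries by empirical means over unread folds. Call its matrix $\Lambda^h$. Its labels do not affect the policy, so they can be drawn independently after the batch.

**Lemma 5.** If layers $1,\dots,\ell-1$ are certified, this batch certifies layers $\ell,\dots,\min\{H,\ell+k-1\}$.

The proof is in Appendix D.3. Thus $\lceil H/k\rceil$ batches certify every layer.

We next use the certificates to discard poor actions and to estimate variances. Let $\beta_h=\min\{1,2\kappa u_h/\sqrt\tau\}$. Starting from $\overline V_{H+1}=\underline V_{H+1}=0$, define
$$\begin{aligned}\overline Q_h&=\min\{H-h+1,\ \widehat P_h[R_h+\overline V_{h+1}]+H\beta_h\},\\ \underline Q_h&=\max\{0,\ \widehat P_h[R_h+\underline V_{h+1}]-H\beta_h\}.\end{aligned}$$
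Here $\overline V_h$ and $\underline V_h$ are the respective maxima over $\mathcal M_h(s)$. The reduced menu is
$$\mathcal M'_h(s)=\{a\in\mathcal M_h(s):\overline Q_h(s,a)\ge\underline V_h(s)\}.$$
The variance weights are $\sigma_h^2=1+U_h-L_h^2+dHZ_h$, where
$$\begin{aligned}U_h&=\widehat P_h[\overline V_{h+1}^2]+H^2\beta_h,\\ L_h&=\max\{0,\widehat P_h[\underline V_{h+1}]-H\beta_h\},\\ Z_h&=\widehat P_h[\overline V_{h+1}-\underline V_{h+1}]+H\beta_h.\end{aligned}$$
The regression in $U_h$ uses $b=H^2$, and the others use $b=H$.

**Lemma 6.** Suppose $\mathcal M$ is sound and all layers are certified. Then:

(a) $\underline Q_h\le r_h+P_h\underline V_{h+1}\le Q_h^\star\le r_h+P_h\overline V_{h+1}\le\overline Q_h$ everywhere.

(b) $\mathcal M'$ is sound, and $\operatorname{gap}(\pi)\le\sqrt\tau$ for all $\pi\in\Pi(\mathcal M')$.

(c) $\sigma_h^2\ge1+\operatorname{Var}_hV_{h+1}^\star+dH\,P_h(\overline V_{h+1}-\underline V_{h+1})$ everywhere.

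(d) For all $\pi\in\Pi(\mathcal M)$, we have $\mathbb E_\pi\sum_h|\overline Q_h-r_h-P_h\overline V_{h+1}|\le\sqrt\tau$ and $\mathbb E_\pi\sum_h\sigma_h^2\le4H^2$.

The proof is in Appendix D.4.

## 5 Sampling Phase

We run three rounds of exploration, at resolutions
$$\tau_1=K^{-2/5},\qquad\tau_2=K^{-3/5},\qquad\tau_3=K^{-7/10}.$$
The first round uses all actions. Each later round uses the reduced menu of its predecessor.

In this section, $\mathcal M$ is the menu explored in the third round. The certificates and the functions $\underline Q,\overline Q,\sigma$ also come from that round. Lemma 6(b), applied to the second round, gives
$$\operatorname{gap}(\pi)\le K^{-3/10}\qquad\text{for all }\pi\in\Pi(\mathcal M).\tag{5}$$

Given functions $Q_h$ with values in $[0,H]$, write $V_h(s)=\max_{a\in\mathcal M_h(s)}Q_h(s,a)$ and $V_{H+1}=0$. We call $Q$ *$\varepsilon$-accurate* if
$$\mathbb E_\pi\sum_h|Q_h-r_h-P_hV_{h+1}|\le\varepsilon+\tfrac12\operatorname{gap}(\pi)\qquad\text{for all }\pi\in\Pi(\mathcal M).$$

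From such a $Q$, we plan one batch for all layers together. Put $\tau_0=K^{-1/2}$. Run Design on $\Pi(\mathcal M)$ at depth $H$, with $p=2$, threshold $\tau_0$, and
$$z_h=e_h\otimes\frac\phi{\sigma_h}\in\mathbb R^{dH},\qquad c_h(s,a)=\frac{\tau_0}\varepsilon\big(V_h(s)-Q_h(s,a)\big)\quad(a\in\mathcal M_h(s)).$$
The policy $\pi_0$ is greedy for $Q$. All queries are answered by (4) from the third round's data.

**Lemma 7.** If $Q$ is $\varepsilon$-accurate and $\varepsilon\ge\tau_0$, then the hypothesis of Lemma 1 holds. The output satisfies $\operatorname{gap}(\mu)\le10\varepsilon$ and
$$\mathbb E_\pi\sum_hf(z_h)\le6\tau_0\big(1+\operatorname{gap}(\pi)/\varepsilon\big)\qquad\text{for all }\pi\in\Pi(\mathcal M).$$

The proof is in Appendix E.1.

We deploy $\mu$ for $N$ episodes and now put $m=\tau_0N/T$. This batch is not split into folds. Starting from $V^+_{H+1}=0$, we compute for $h=H,\dots,1$
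$$B_h=\lambda I+\frac1m\sum_i\frac{\omega_i\phi_i\phi_i^\top}{\sigma_i^2},\qquad\hat w_h=B_h^{-1}\frac1m\sum_i\frac{\omega_i\phi_i\,(R_i+V^+_{h+1}(s_i'))}{\sigma_i^2}.$$
The sums range over the layer-$h$ observations, and $s_i'$ is the next state. Let $Q_h^+$ be $\phi^\top\hat w_h$ clipped to $[\underline Q_h,\overline Q_h]$, and let $V_h^+$ be its maximum over the menu. Define
$$\varepsilon(N)=330H\sqrt{d_A\iota T/N}.$$

**Lemma 8.** In the setting of Lemma 7, suppose $K^{3/4}\le N\le K$ and $\varepsilon(N)\le\varepsilon$. Conditional on the design, $Q^+$ is $\varepsilon(N)$-accurate with probability at least $1-8d^2HKe^{-\iota}$.

The proof is in Appendix E.2.

## 6 Algorithm and Guarantees

A batch of length $N$ costs $O(N\varepsilon)$ and improves the accuracy to $\varepsilon(N)$. We balance these costs with
$$N_i=\lceil K^{1-2^{-i}}\rceil,\qquad J=\lceil\log_2\log_2K\rceil.$$

**Algorithm 1 (SPARE: Simulated Planning And Reweighted Estimation).**

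*Input:* the feature map, $H$, $K$, $\delta$ and $k$.

1. If (1) fails, deploy an arbitrary policy in a single batch.
2. Start with the full menu. For $j=1,2,3$:
   - certify all layers at resolution $\tau_j$, using $\lceil H/k\rceil$ batches;
   - compute $\underline Q$, $\overline Q$ and $\sigma$;
   - if $j<3$, replace the menu by the reduced menu.
3. Set $Q=\overline Q$. For $i=2,\dots,J+1$:
   - plan $\mu$ from $Q$ as in Section 5, with $\varepsilon=\varepsilon(N_{i-1})$;
   - deploy $\mu$ for $N_i$ episodes and replace $Q$ by $Q^+$.

The algorithm halts as soon as $K$ episodes have been played. If a step is ever undefined, which happens only outside the good event, it plays arbitrarily from then on.

**Theorem 1.** Let Assumption 1 hold, and let $k\ge1$ satisfy $q^{k-1}\le K^{1/40}$. SPARE uses at most $3\lceil H/k\rceil+J$ batches, with lengths fixed in advance. It runs in time polynomial in $d,H,A,K$, counting standard real linear algebra at polynomial cost. With probability at least $1-\delta$,
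$$\operatorname{Regret}\lesssim\iota J\sqrt{d\,d_AH^3K}+\widetilde O(d^{13}H^{21})\,q^{2(k-1)}K^{2/5}.$$
In particular, $k=1+\lfloor\frac1{40}\log_qK\rfloor$ gives at most
$$\frac{120H}{\log_qK}+\lceil\log_2\log_2K\rceil+3$$
batches and regret $\widetilde O\big(\sqrt{d\,d_AH^3K}+d^{13}H^{21}K^{9/20}\big)$.

The proof is in Appendix F.1.

Since $d_A\le d$, the leading term matches the $\Omega(d\sqrt{H^3K})$ lower bound for fully adaptive learners up to logarithms (Zhou et al., 2021). For a tabular MDP with $S$ states, $d=SA$, and it matches $\Omega(\sqrt{SAH^3K})$ up to logarithms (Domingues et al., 2021). The batch count matches the lower bounds quoted in Section 1. Appendix F.2 recalls the argument for their horizon term, which applies to every pair $(d,A)$ with $d\ge3$.

## 7 Discussion

Regularized mixture designs, planned from old data with relative accuracy, give the optimal order of batches in linear MDPs while preserving the minimax leading term of the regret.

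The lower-order term is large. We used one small parameter $\kappa$ throughout to keep the proofs short, and the leading term dominates only when $K$ exceeds a high-degree polynomial in $d$ and $H$. Whether the same batch count permits minimax regret for every $K$ remains open.

Our batches also deploy mixtures. The theorem therefore does not settle the related question of whether $O(dH\log\log K)$ switches between deterministic policies suffice.

## AI disclosure

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

# Appendix

## A Overview of our method

The table shows the orders in $K$ when $k=1$.

| Stage | Batches | Length of a batch | Gap per episode |
|---|---|---|---|
| Exploration, round 1 | $H$ | $K^{2/5}$ | $1$ |
| Exploration, round 2 | $H$ | $K^{3/5}$ | $K^{-1/5}$ |
| Exploration, round 3 | $H$ | $K^{7/10}$ | $K^{-3/10}$ |
| Sampling | $J$ | $N_i$ | $N_{i-1}^{-1/2}$ |

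The last batches must cover events of probability about $K^{-1/2}$. An additive guarantee from the third round would have error $K^{-7/20}$, which is too large. Lemma 4 instead gives error about $\sqrt{\tau_3X}$, where $X$ is the largest value of the queried function. Near the end of a design, the penalty and (5) keep $X$ at order $K^{-3/10}$. The error is then $\sqrt{K^{-7/10}K^{-3/10}}=K^{-1/2}$, as required.

The exploration cost is polynomially smaller than $\sqrt K$. We spend part of this slack on random continuation, which lets one batch cross order $\log_qK$ layers.

## B Related work

Dragazis et al. (2026) supply the template of our planning step: reward-free moment estimates, a regularized mixture design, and a shared ridge regression. Lemma 2 is their concentration argument with weights. They study evaluation of a fixed list of bandit policies, and do not consider regret or limited adaptivity.

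The closest result is that of Zhang et al. (2022) for tabular MDPs. We follow their division into a coarse layer-by-layer stage and $\log\log K$ further batches. Their coarse stage estimates individual transition probabilities multiplicatively, which is not possible on a general state space. Lemmas 3 and 4 replace that step. For linear MDPs, Wang et al. (2021) use order $\sqrt K$ batches on a fixed grid. Their rare-switching algorithm, like those of Gao et al. (2021) and He et al. (2023), makes $O(dH\log K)$ updates. Doubly logarithmic grids come from the bandit literature (Perchet et al., 2016; Ruan et al., 2021).

Another line of work finds an $\epsilon$-optimal policy in $H$ deployments without controlling regret. Huang et al. (2022) and Qiao and Wang (2023) need reachability conditions. Zhang et al. (2025) remove them by truncation, at a cost of order $\epsilon^{-5}$ episodes. Barnea et al. (2026) study a tabular version. We borrow the entrywise estimation of second moments by fitted evaluation from Huang et al. (2022). Our stopped trajectories play the role of the truncation in Zhang et al. (2025).

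The other ingredients also have precedents. Building a design by repeated planning in a learned model appears in Agarwal et al. (2020). For $p=1$, our weights are a truncated population form of $\ell_1$ Lewis weights (Cohen and Peng, 2015; Woodruff and Yasuda, 2023). Penalizing a design by estimated gaps follows Foster et al. (2020), and our notion of accuracy follows the induction of Simchi-Levi and Xu (2022). Inflating variance weights by a confidence width is from He et al. (2023). Separating a fixed reference value from a small remainder was used for offline linear MDPs by Xiong et al. (2023).

## C Planning phase

We use two forms of Bernstein's inequality (Vershynin, 2018, Theorems 2.8.4 and 5.4.1). Let $Y_i$ be independent and centered, with $\|Y_i\|\le b$ and $\|\sum_i\mathbb EY_i^2\|\le v$.

- For scalars, $|\sum_iY_i|\le\sqrt{2vx}+2bx/3$ with probability at least $1-2e^{-x}$.
- For symmetric $d\times d$ matrices, $\mathbb P(\|\sum_iY_i\|\ge s)\le2d\exp(-s^2/(2v+2bs/3))$.

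We also use that $x^2\le a^2+bx$ implies $x\le a+b$ when $a,b\ge0$.

### C.1 Proof of Lemma 1

Write $e=\eta(x_t+\tau)$, and note that $\eta\le1/(100DT)$. If iteration $t$ stops, (2) gives $x_t\le2\tau+e$, so $x_t\le3\tau$. This is the first claim of (a).

Suppose iteration $t$ does not stop. Then $2\tau<x_t+e$, so $x_t>1.9\tau$ and $e\le1.53\eta x_t$. Put $y_t=\operatorname{tr}M_t=\langle\pi_t,f_t\rangle$. By (2),
$$y_t\ge\langle\pi_t,f_t-c\rangle\ge x_t-2e\ge0.96x_t\ge1.8\tau.$$
Hence $e\le2\eta y_t$ and $\langle\pi_t,c\rangle\le y_t$.

Each off-diagonal entry of $M_t$ is half the difference of two queried values. The polarized estimate therefore has entrywise error at most $e$. Taking the positive part cannot decrease its trace or increase its Frobenius distance to $M_t\succeq0$. Thus
$$\|\widehat M_t-M_t\|\le De\le\frac{y_t}{50T},\qquad\operatorname{tr}\widehat M_t\ge y_t-De\ge0.98y_t.$$
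It follows that
$$\alpha_t\le1/\tau,\qquad\alpha_t\langle\pi_t,c\rangle\le2,\qquad\alpha_t\|\widehat M_t-M_t\|\le1/(2T).$$
The first two bounds show that $\mu$ is well defined and that $\langle\mu,c\rangle\le2\tau$.

Let $G_t=\lambda I+\sum_{j<t}\alpha_j\langle\pi_j,\omega_j(z)zz^\top\rangle$. The matrices $\Lambda_j$ increase, so for every $t\le T+1$ that is reached,
$$\Lambda_t-G_t=\sum_{j<t}\alpha_j\Lambda_j^{1/2}(\widehat M_j-M_j)\Lambda_j^{1/2}\preceq\frac1{2T}\sum_{j<t}\Lambda_j\preceq\frac12\Lambda_t.$$
Therefore $\Lambda_t\preceq2G_t$. Dropping the factors $\chi_h$ gives (c). Part (b) follows from $\Lambda\succeq\Lambda_j$ and $\min\{1,x^p\}\le\min\{1,x\}$, together with the definition of $\omega_j$.

It remains to show that Design stops. Suppose it completes $T$ iterations, and let $L=\max\{1,\|\Lambda_{T+1}\|^{1/2}\}$. Since $\omega_j(z)\le1/\|z\|_{\Lambda_j^{-1}}$, we have $\omega_j(z)\|z\|^2\le L$. Thus $L^2\le2+2HTL/\tau$. As $HT\le K$ by (1), we get $L\le4K^2$.

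Each iteration multiplies the determinant by $\det(I+\widehat M_t/\operatorname{tr}\widehat M_t)\ge2$. Consequently,
$$2^T\le(L^2/\lambda)^D\le(16K^6)^D\le e^{dH\iota},$$
which contradicts $T\ge2dH\iota$. ∎

### C.2 Proof of Lemma 2

The matrices $X_i=m^{-1}\omega_iG^{-1/2}z_iz_i^\top G^{-1/2}$ satisfy $0\preceq X_i\preceq(2/m)I$ and $\sum_i\mathbb EX_i\preceq I$. Apply matrix Bernstein to $X_i-\mathbb EX_i$ with $b=v=2/m$ and $s=1/2$. The failure probability is at most $2de^{-3m/56}\le2de^{-\iota}$. Conjugating by $G^{1/2}$ proves the claim. ∎

## D Exploration phase

### D.1 Proof of Lemma 3

Write $\Lambda=\Lambda^h$. By (C2) and (C3), Lemma 2 applies and gives $B\succeq\Lambda/4$.

By Assumption 1, $\mathbb E[y\mid s,a]=\phi(s,a)^\top w$ for some $\|w\|\le b\sqrt d$. With $\zeta_i=y_i-\phi_i^\top w$,
$$\hat w-w=B^{-1}\Big(-\lambda w+\frac1m\sum_i\omega_i\phi_i\zeta_i\Big).$$
The vectors $\omega_i\Lambda^{-1/2}\phi_i\zeta_i$ are i.i.d. and centered. By (C2), their norms are at most $|\zeta_i|\le b$, and $\mathbb E\zeta_i^2\le\mathbb Ey_i^2\le bv$. Apply scalar Bernstein to each coordinate. With probability at least $1-2de^{-\iota}$, their sum has norm at most $\sqrt{2n\iota bv}+b\iota\sqrt d$.

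Using $B\succeq\lambda I$, $B\succeq\Lambda/4$ and $n=m\rho$, we obtain for every $\phi$
$$|\phi^\top(\hat w-w)|\le b\|\phi\|_{\Lambda^{-1}}\left(2\sqrt{\lambda d}+\frac{4\iota\sqrt d}m+4\sqrt{\frac{2\iota\rho\tau}m}\sqrt{\frac v{b\tau}}\right).$$
Now $m\ge64\iota\rho\tau/\kappa^2$ and $\rho\tau\ge\sqrt d$. Together with (1), these bound the parenthesis by
$$\frac\kappa{\sqrt2}\Big(1+\sqrt{v/(b\tau)}\Big)\le\kappa\sqrt{1+v/(b\tau)}.$$
Clipping cannot increase the error, and $\|\phi\|_{\Lambda^{-1}}=u_h$ on $\mathcal K_h$. ∎

### D.2 Proof of Lemma 4

Because a zero-penalty action is always available, $0\le\widetilde V_h\le\ell-h+1$. Thus every regression target is valid. Define
$$\Delta_h=\mathbf 1_{\mathcal K_h}\big(\widehat P_h[\widetilde V_{h+1}]-P_h\widetilde V_{h+1}\big),\qquad\Delta_\ell=0,\qquad e=\sup_{\pi\in\Pi(\mathcal M)}\langle\pi,|\Delta|\rangle.$$
Let $\hat\pi$ be the greedy policy or the evaluated policy, as appropriate. Telescoping $\chi_h\widetilde V_h(s_h)$ gives
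$$\widetilde V_1(s_1)=\langle\hat\pi,g-c+\Delta\rangle.$$
For an optimization query, it also gives $\widetilde V_1(s_1)\ge\langle\pi,g-c+\Delta\rangle$ for every $\pi\in\Pi(\mathcal M)$. In both cases the query error is at most $e$.

To bound $e$, let $v_h=\mathbb E_{\mu^h}\widetilde V_{h+1}(s_{h+1})$. The policy $\pi'$ that follows $\mu^h$ through step $h$ and then follows $\hat\pi$ belongs to $\Pi(\mathcal M)$. Telescoping from step $h+1$ gives
$$\mathbb E_{\mu^h}[\chi_{h+1}\widetilde V_{h+1}]=\mathbb E_{\pi'}\sum_{j=h+1}^\ell\chi_j(g_j-c_j+\Delta_j)\le X+e.$$
By (3), $v_h\le X+e+3H^2\tau$.

The bound of Lemma 3 increases with $b$, so $|\Delta_h|\le\kappa Hu_h\sqrt{1+v_h/(H\tau)}$. Summing with (C1),
$$e\le3\kappa H^2\tau\sqrt{1+\frac{X+e+3H^2\tau}{H\tau}}\le6\kappa H^3\sqrt{\tau(X+\tau+e)}.$$
Since $6\kappa H^3\le1$, this implies $e\le12\kappa H^3\sqrt{\tau(X+\tau)}$. Finally, $12\kappa H^3\le\eta/3$. ∎

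### D.3 Proof of Lemma 5

*Layer $\ell$.* In the first design, $c=0$ and every queried function is at most $f_t$, so $X\le x_t$. Lemma 4 gives error at most $\eta(x_t+\tau)$. Lemma 1 then gives (C1)–(C3), because $T/\tau\le\rho$.

*Later layers.* Fix $h$ as in step 3. Each query now concerns a $[0,1]$-valued variable with mean at most $x_t$. Since $n\ge64\iota/(\kappa^2\tau')$, scalar Bernstein bounds its error by
$$\sqrt{2\iota x_t/n}+\iota/n\le2\kappa(x_t+\tau')\le\eta(x_t+\tau'),$$
with probability at least $1-2e^{-\iota}$. This is the good event for that fold. Lemma 1 gives (C2), (C3) and $\mathbb E_\mu u_h\le3\tau'$. We must transfer the last bound to all policies.

Every menu feature at $(j,s)$ is a linear combination of the features $\phi(s,a')$ with coefficients bounded by $q\xi_j(a'\mid s)$ in absolute value. Also $q\xi_j\ge1$ on the support of $\xi_j$. Hence, for menu actions $a$ and bounded $g\ge0$,
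$$P_jg(s,a)\le q\,\mathbb E_{a'\sim\xi_j}P_jg(s,a'),\qquad u_h(s,a)\le q\,\mathbb E_{a'\sim\xi_h}u_h(s,a').$$
The second inequality uses the triangle inequality and subadditivity of $\min\{1,\cdot\}$.

Let $g(s)\in[0,1]$ be the expectation of $u_h(s_h,a_h)$ when $\xi$ is followed from $s_{\ell+1}=s$. Write $P_\ell g=\phi^\top w\ge0$, where $\|w\|\le\sqrt d$. Applying the preceding inequalities backwards from step $h$, and then (C1) at layer $\ell$, gives for every $\pi\in\Pi(\mathcal M)$
$$\mathbb E_\pi[\chi_hu_h]\le q^{h-\ell}\,\mathbb E_\pi[\chi_{\ell+1}\phi_\ell^\top w]\le3\tau q^{k-1}\|w\|_{\Lambda^\ell}.\tag{6}$$

By (C2) at layer $\ell$, $\omega(\phi)\,\phi^\top w\le\|w\|_{\Lambda^\ell}$. Moreover, $\mathbb E_\mu\phi_\ell^\top w=\mathbb E_\mu u_h\le3\tau'$. Lemma 1(c) therefore yields
$$\|w\|_{\Lambda^\ell}^2\le2\lambda d+\frac{2T}\tau\,\mathbb E_\mu\big[\omega(\phi_\ell)(\phi_\ell^\top w)^2\big]\le2\lambda d+\frac{6T\tau'}\tau\|w\|_{\Lambda^\ell}.$$
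Here $6T\tau'/\tau=\frac12q^{-(k-1)}$. By (1) and $q^{k-1}\le K^{1/40}$, also $\sqrt{2\lambda d}\le\frac12q^{-(k-1)}$. Thus $\|w\|_{\Lambda^\ell}\le q^{-(k-1)}$, and (6) gives (C1). ∎

### D.4 Proof of Lemma 6

By (1), $H\sqrt\tau\le\kappa$, so $\beta_h=1$ outside $\mathcal K_h$. Lemma 3 with $v\le b$ shows that each regression has error at most $b\beta_h$ *everywhere*. By (C1) and (3),
$$\mathbb E_\pi\beta_h\le6\kappa\sqrt\tau+3H\tau\le9\kappa\sqrt\tau\qquad(\pi\in\Pi(\mathcal M)).\tag{7}$$

Backward induction, using soundness, proves (a). The regression bound also gives
$$\overline Q_h\le r_h+P_h\overline V_{h+1}+2H\beta_h,\qquad\underline Q_h\ge r_h+P_h\underline V_{h+1}-2H\beta_h.$$
The first claim of (d) follows from (7), since $18\kappa H^2\le1$.

Let $W_h=\overline Q_h-\underline Q_h$ and $D_h=\overline V_h-\underline V_h$. Let $\bar\pi$ be greedy for $\overline Q$ on $\mathcal M$. Then
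$$W_h\le4H\beta_h+P_hD_{h+1},\qquad D_h(s)\le W_h(s,\bar\pi_h(s)).$$
Unroll these inequalities and apply (7) to policies that switch to $\bar\pi$. For every $\pi\in\Pi(\mathcal M)$, this gives
$$\max\{\mathbb E_\pi W_h,\ \mathbb E_\pi D_h\}\le36\kappa H^2\sqrt\tau.\tag{8}$$

Since $\overline Q_h(s,\pi_h^\star(s))\ge V_h^\star(s)\ge\underline V_h(s)$, the menu $\mathcal M'$ is sound. For $a\in\mathcal M'_h(s)$,
$$V_h^\star(s)-Q_h^\star(s,a)\le D_h(s)+W_h(s,a).$$
As $\operatorname{gap}(\pi)=\mathbb E_\pi\sum_h(V_h^\star-Q_h^\star)$, (8) gives $\operatorname{gap}(\pi)\le72\kappa H^3\sqrt\tau\le\sqrt\tau$ on $\Pi(\mathcal M')$. This proves (b).

We have $U_h\ge P_h[(V_{h+1}^\star)^2]$, $0\le L_h\le P_hV_{h+1}^\star$ and $Z_h\ge P_hD_{h+1}$, which proves (c). In the other direction,
$$U_h-L_h^2\le\operatorname{Var}_hV_{h+1}^\star+6H^2\beta_h+2HP_hD_{h+1},\qquad Z_h\le P_hD_{h+1}+2H\beta_h.$$
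Since $V_h^\star(s)\ge P_hV_{h+1}^\star(s,a)\ge0$, every policy satisfies
$$\mathbb E_\pi\sum_h\operatorname{Var}_hV_{h+1}^\star\le\mathbb E_\pi\sum_h\big[(V_h^\star)^2-(P_hV_{h+1}^\star)^2\big]\le2H\,\mathbb E_\pi\sum_h\big[V_h^\star-P_hV_{h+1}^\star\big]\le2H^2.$$
Combining this with (7) and (8) gives $\mathbb E_\pi\sum_h\sigma_h^2\le H+2H^2+180dH^4\kappa\le4H^2$. ∎

## E Sampling phase

### E.1 Proof of Lemma 7

Define $\widehat{\operatorname{gap}}(\pi)=\mathbb E_\pi\sum_h(V_h-Q_h)\ge0$. Telescoping gives
$$V_1(s_1)-V_1^\star(s_1)+\operatorname{gap}(\pi)=\widehat{\operatorname{gap}}(\pi)+\mathbb E_\pi\sum_h(Q_h-r_h-P_hV_{h+1}).$$
Taking $\pi=\pi^\star$ and then $\pi=\pi_0$ shows that $|V_1(s_1)-V_1^\star(s_1)|\le\varepsilon$. Hence, for all $\pi\in\Pi(\mathcal M)$,
$$\tfrac12\operatorname{gap}(\pi)-2\varepsilon\le\widehat{\operatorname{gap}}(\pi)\le\tfrac32\operatorname{gap}(\pi)+2\varepsilon.\tag{9}$$

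By (5), (9) and $\varepsilon\ge\tau_0$, every such policy has $\langle\pi,c\rangle\le4K^{-3/10}$. Every function queried in iteration $t$ is at most $f_t$. Thus $X+\tau_3\le x_t+5K^{-3/10}$ in Lemma 4, and the query error is at most
$$\frac\eta3\Big(\sqrt{\tau_3x_t}+\sqrt5\,\tau_0\Big)\le\eta(x_t+\tau_0).$$
Lemma 1 therefore applies.

By (3), for $0\le g\le H$, the stopped and unstopped expectations of $\sum_hg_h$ differ by at most $3H^3\tau_3\le\tau_0$. So $\langle\mu,c\rangle\le2\tau_0$ gives $\widehat{\operatorname{gap}}(\mu)\le3\varepsilon$, and (9) gives $\operatorname{gap}(\mu)\le10\varepsilon$. Likewise,
$$\mathbb E_\pi\sum_hf(z_h)\le4\tau_0+\frac{\tau_0}\varepsilon\,\widehat{\operatorname{gap}}(\pi)\le6\tau_0\big(1+\operatorname{gap}(\pi)/\varepsilon\big).\qquad∎$$

### E.2 Proof of Lemma 8

By (1), $m\ge K^{1/4}/T\ge36d^2H^2\iota$. The right side of Lemma 1(c) is block diagonal. Applying Lemma 2 to its $h$th block gives, with probability at least $1-2de^{-\iota}$,
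$$\|\phi(s,a)\|_{B_h^{-1}}\le2\sigma_h(s,a)\|z_h(s,a)\|_{\Lambda^{-1}}\qquad\text{for all }(s,a).\tag{10}$$

Fix $h$. Condition on the labels and on the layer-$h$ state–action pairs, and suppose that (10) holds. The pairs $(R_i,s_i')$ remain independent. For a variable $y=y(R,s')$, let $\zeta_i(y)$ be its $i$th observation minus its conditional mean, and put
$$S(y)=\frac1{\sqrt m}B_h^{-1/2}\sum_i\frac{\omega_i\phi_i\zeta_i(y)}{\sigma_i^2}.$$
For a unit vector $v$, write $v^\top S(y)=\sum_ia_i\zeta_i(y)/\sigma_i$. Since $\omega_i\le1$, we have $\sum_ia_i^2\le1$. By (10) and Lemma 1(b), $|a_i|\le2/\sqrt m$.

Suppose $|\zeta_i(y)|\le2H$ and $\operatorname{Var}\zeta_i(y)\le\varsigma\sigma_i^2$. For $x\le2d\iota$, Bernstein's inequality then gives, with probability at least $1-2e^{-x}$,
$$|v^\top S(y)|\le\sqrt{2\varsigma x}+3Hx/\sqrt m\le\sqrt{2\varsigma x}+\sqrt\iota.\tag{11}$$

Write $r_h+P_hV_{h+1}^+=\phi^\top w$, where $\|w\|\le H\sqrt d$. Then
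$$\hat w_h-w=-\lambda B_h^{-1}w+\frac{B_h^{-1/2}}{\sqrt m}\Big(S(V_{h+1}^+-V_{h+1}^\star)+S(R+V_{h+1}^\star)\Big).\tag{12}$$
We treat the three terms in turn.

*Regularization.* We have $\lambda\|w\|_{B_h^{-1}}\le H\sqrt d/K\le1/\sqrt m$.

*Remainder.* This term vanishes for $h=H$. Otherwise $V_{h+1}^+$ depends on the batch, so we bound it uniformly. Since $\|\hat w_{h+1}\|\le K^4$, it belongs to the class
$$V_{w'}(s)=\max_{a\in\mathcal M_{h+1}(s)}\operatorname{clip}\big(\phi(s,a)^\top w';\ \underline Q_{h+1}(s,a),\overline Q_{h+1}(s,a)\big),\qquad\|w'\|\le K^4.$$
This class is fixed before the batch and is 1-Lipschitz in $w'$. Its members satisfy $|V_{w'}-V_{h+1}^\star|\le\overline V_{h+1}-\underline V_{h+1}\le H$. By Lemma 6(c), (11) applies with $\varsigma=1/d$.

Take a $1/K$-net of the parameters and a $1/2$-net of the unit sphere. There are at most $(15K^5)^d\le e^{d\iota}$ pairs. Use $x=2d\iota$ for each pair. Moving $w'$ to its net point changes $S$ by at most $2\sqrt N/K\le2$ in norm. Hence, with probability at least $1-2e^{-\iota}$,
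$$\|S(V_{h+1}^+-V_{h+1}^\star)\|\le6\sqrt\iota+2\le7\sqrt\iota.$$

*Reference.* For $y=R+V_{h+1}^\star$, Lemma 6(c) allows $\varsigma=2$. Use $x=2d_A\iota$, so that the right side of (11) is at most $4\sqrt{d_A\iota}$. Let $\mathcal B_h$ be the set of states at which some action has
$$|\phi^\top B_h^{-1/2}S(y)|>8\sqrt{d_A\iota}\,\|\phi\|_{B_h^{-1}}.$$
If $d_A=d$, a $1/2$-net of the sphere shows that $\mathcal B_h$ is empty with probability at least $1-2e^{-\iota}$.

Otherwise, a union bound over actions gives $\mathbb P(s\in\mathcal B_h)\le2e^{-\iota}$ for each fixed $s$. Let $\bar\nu$ be the sum of the total variation measures of the coordinates of $\nu_{h-1}$. For $h=1$, use the point mass at $s_1$ instead. By Assumption 1, $\bar\nu$ has mass at most $d^{3/2}$ and bounds the law of $s_h$ from above under every policy. Fubini's theorem and Markov's inequality give $\bar\nu(\mathcal B_h)\le1/K$ with probability at least $1-2d^{3/2}Ke^{-\iota}$. In either case,
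$$\sup_\pi\mathbb P_\pi(s_h\in\mathcal B_h)\le1/K.$$

*Combining the terms.* Over all layers, the failure probabilities above sum to at most $8d^2HKe^{-\iota}$. By Lemma 6(a), $r_h+P_hV_{h+1}^+$ lies in $[\underline Q_h,\overline Q_h]$. Clipping therefore cannot increase the error, and the clipped error is at most $H$. Distinguishing $f(z_h)<1$ from $f(z_h)=1$, (10) and (12) give
$$|Q_h^+-r_h-P_hV_{h+1}^+|\le32\sqrt{d_A\iota/m}\;\sigma_h\sqrt{f(z_h)}+Hf(z_h)+H\mathbf 1_{\mathcal B_h}.$$

Fix $\pi\in\Pi(\mathcal M)$ and put $\Gamma=1+\operatorname{gap}(\pi)/\varepsilon$. By Cauchy–Schwarz, Lemma 6(d) and Lemma 7, the expected sum over layers is at most
$$32\sqrt{\frac{d_A\iota T}{\tau_0N}}\cdot2H\sqrt{6\tau_0\Gamma}+7H\tau_0\Gamma\le165H\sqrt{\frac{d_A\iota T}N}\,\Gamma=\frac{\varepsilon(N)}2\,\Gamma.$$
Since $\varepsilon(N)\le\varepsilon$, this is at most $\varepsilon(N)+\frac12\operatorname{gap}(\pi)$. ∎

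## F Algorithm and guarantees

### F.1 Proof of Theorem 1

If (1) fails, the regret is at most $HK\le H^4\kappa^{-3}K^{2/5}$. This is within the stated bound, because $1/\kappa=\widetilde O(d^3H^5)$. Assume (1) from now on.

*Batches.* All batch lengths depend only on the inputs. Since $N_J,N_{J+1}\ge K/2$, the $3\lceil H/k\rceil+J$ scheduled batches cover all $K$ episodes.

*Probability.* There are at most $3H+J$ runs of Design. Each makes at most $2Td^2H^2$ queries, and each query reads at most $H$ folds. The confidence bounds and variance weights read at most $15H$ more. The total is below $1/\kappa\le K$, so no batch runs out of folds.

An unread fold has influenced no decision. Conditional on everything read so far, it consists of i.i.d. episodes from the policy that generated it. Thus, given that no earlier failure has occurred, each fold is good with probability at least $1-4de^{-\iota}$. Adding the failure probabilities from Lemma 8 gives a total of at most $12d^2HK^2e^{-\iota}\le\delta$. We work on the event that nothing fails.

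*Exploration regret.* The full menu is sound. By Lemmas 5 and 6, all three menus are sound, and their policies have gaps at most $H$, $\sqrt{\tau_1}$ and $\sqrt{\tau_2}$, respectively. A batch in round $j$ has length
$$O\big(\iota T^4\kappa^{-3}q^{2(k-1)}/\tau_j\big).$$
Since $1/\tau_1=\sqrt{\tau_1}/\tau_2=\sqrt{\tau_2}/\tau_3=K^{2/5}$, the exploration regret is
$$O\big(H^2\iota T^4\kappa^{-3}q^{2(k-1)}K^{2/5}\big)=\widetilde O(d^{13}H^{21})\,q^{2(k-1)}K^{2/5}.$$

*Sampling regret.* By Lemma 6(d), the initial $Q$ is $\varepsilon(N_1)$-accurate, as $\sqrt{\tau_3}\le\varepsilon(N_1)$. The sequence $\varepsilon(N_i)$ is nonincreasing and at least $\tau_0$, and $K^{3/4}\le N_i\le K$ for $i\ge2$. By induction with Lemmas 7 and 8, the policy of batch $i$ has gap at most $10\varepsilon(N_{i-1})$. Since $N_i/\sqrt{N_{i-1}}\le2\sqrt K$, these batches contribute at most
$$6600\,JH\sqrt{d_A\iota TK}\lesssim\iota J\sqrt{d\,d_AH^3K}.$$
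Halting early only reduces these sums.

*Running time.* The algorithm performs polynomially many regressions and matrix operations, in dimension at most $dH$. Every function it uses at a state is computed from that state's $A$ feature vectors and from stored vectors and matrices. The definitions are nested to constant depth, because there are three menus and the formula for $Q^+$ does not involve earlier iterates $Q$. Spanners are computed only at visited states. The total time is therefore polynomial in $d,H,A,K$.

Finally, $k=1+\lfloor\frac1{40}\log_qK\rfloor$ satisfies $k\ge\frac1{40}\log_qK$ and $q^{2(k-1)}\le K^{1/20}$, which gives the last statement. ∎

### F.2 The horizon term of the lower bound

For completeness, we recall the known combination-lock argument (Huang et al., 2022; Zhang et al., 2022) in our notation.

**Proposition 1.** Let $q_0=\min\{A,d-1\}\ge2$ and $L=\lceil\log_{q_0}(2K)\rceil$. Any learner with at most $H/L$ batches has expected regret at least $K/2$ on some MDP satisfying Assumption 1.

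*Proof.* There are two states, *on* and *off*, and episodes start *on*. Draw $a^\star$ uniformly from $[q_0]^H$. The state stays *on* at step $h$ only under action $a_h^\star$, and *off* is absorbing. The only reward is $1$, for playing $a_H^\star$ while *on* at step $H$. Assumption 1 holds with $\phi(\text{on},a)=e_a$ for $a\le q_0$ and $\phi=e_d$ otherwise.

Consider an auxiliary process in which every episode of batch $b$ is switched *off* after step $bL$ and receives no reward. In this process, the policy of batch $b$ is independent of $(a_h^\star)_{h>(b-1)L}$. Each of its episodes therefore plays $a_1^\star,\dots,a_{bL}^\star$ with probability at most $q_0^{-L}\le1/(2K)$.

With probability at least $1/2$, no episode of any batch does so. On that event the real and auxiliary processes coincide, and no reward is collected. The expected total reward is thus at most $K/2$, while the optimal policy earns $K$. ∎
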